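# Cyclic steepest descent from a random start is insensitive to the largest eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the gradient method in which each exact steepest descent stepsize is used for $m\ge2$ iterations. For a strongly convex quadratic, a Gaussian initial error, and exact arithmetic, we prove that with high probability the iteration count is governed by the condition number that remains after the $2m-2$ largest eigenvalues are deleted. The dimension enters only through its logarithm, and the full condition number $\kappa$ only through $\log\log\kappa$. The method uses no spectral information. Such a bound fails for $2m-1$ deleted eigenvalues, and the dependence on $\log\log\kappa$ cannot be removed. The deflated condition number also bounds the R-linear convergence factor for almost every starting point. For a prescribed error reduction, the iteration bound extends to an affine-scaling method for box constraints, in the limit as the starting point approaches a nondegenerate minimizer with positive definite reduced Hessian.

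**Keywords** Cyclic steepest descent · Barzilai–Borwein methods · Conditioning · Deflation · Affine-scaling

**Mathematics Subject Classification** 90C20 · 65K05 · 65Y20

## 1 Introduction

In this paper we examine how conditioning affects cyclic gradient methods for the problem

$$\min\{f(\mathbf x):\mathbf l\le\mathbf x\le\mathbf u\},\tag{1.1}$$

where the bounds may be infinite. Hager, Mair, and Zhang [9] proposed an interior-point method with search direction

$$d_i(\mathbf x,\lambda)=-\frac{g_i(\mathbf x)}{\lambda+|g_i(\mathbf x)|/X_i(\mathbf x)}.\tag{1.2}$$

Here $\mathbf g=\nabla f$, while $X_i(\mathbf x)=x_i-l_i$ if $g_i(\mathbf x)>0$ and $X_i(\mathbf x)=u_i-x_i$ otherwise. The scalar $\lambda$ is a Barzilai–Borwein (BB) quotient [2] that is kept for $m$ iterations, as in [5]. They proved local R-linear convergence with an unspecified factor. In experiments with ten variables and $m=4$, they found that the speed changed relatively little as the condition number rose from $10^2$ to $10^{16}$. Our aim is to determine whether reusing a stepsize can provably have such an effect.

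We consider the iteration

$$\mathbf x_{k+1}=\mathbf x_k+\mathbf d(\mathbf x_k,\lambda_k)\tag{1.3}$$

with one change from [9]: the BB quotient comes from a trial step at the current point, not from the preceding step. For $k=1,m+1,2m+1,\dots$, we set

$$\lambda_k=\dots=\lambda_{k+m-1}=\max\Big\{\lambda_0,\frac{\mathbf s^{\mathsf T}\mathbf y}{\mathbf s^{\mathsf T}\mathbf s}\Big\},\qquad \mathbf s=\mathbf d(\mathbf x_k,\lambda_0),\quad \mathbf y=\mathbf g(\mathbf x_k+\mathbf s)-\mathbf g(\mathbf x_k),\tag{1.4}$$

where $\lambda_0>0$ is fixed.

Most of the paper concerns an unconstrained quadratic whose Hessian $\mathbf A$ has eigenvalues $a_1\ge\dots\ge a_n>0$, where $n\ge2$. If $\lambda_0\le a_n$, then (1.3)–(1.4) is the classical cyclic steepest descent method (CSD) [3,4,7]. Define

$$\kappa=a_1/a_n,\qquad \kappa_r=a_{r+1}/a_n .$$

Suppose that the initial error is Gaussian, that $r\le\min\{2m-2,n-1\}$, and that $\epsilon\le1/2$. Fix $m$, the failure probability, and a bound on the ratio of mean to standard deviation in the initial error. We prove that CSD reduces the error by the factor $\epsilon$ within

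$$O\big(\kappa_r\Lambda\log(1/\epsilon)+\Lambda^2\big)\ \text{ iterations},\qquad \Lambda=\log\big(n\kappa_r\log(6\kappa/\epsilon)\big).\tag{1.5}$$

No separation of the eigenvalues is assumed, and $n$ may be arbitrarily large relative to $m$. With $m=4$, the sizes of the six largest eigenvalues enter only through $\log\log\kappa$. With $m=n$, we obtain the bound $O(n^2\log(n\log(6\kappa/\epsilon)))$ for every positive definite matrix.

Some restriction on the starting point is needed. If $\mathbf A=\mathrm{diag}(\kappa,1)$ and $\mathbf g_1=(1,1)^{\mathsf T}$, then $\lambda_k=(\kappa+1)/2$ for all $k$, and each iteration reduces the error by exactly the factor $(\kappa-1)/(\kappa+1)$.

Insensitivity to a few large eigenvalues is a familiar property of conjugate gradients [1]. Gradient schedules designed from known spectral intervals can also exploit such structure [10]. For BB-type methods, convergence and R-linear convergence are proved in [3,6,7,14]. Li and Sun [12] obtain the factor $1-1/\kappa$ for the BB method, and Yang and Yuan [15] show that its worst factor is $(\kappa-1)/(\kappa+1)$.

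The closest work is that of Gu [8]. Confirming a prediction of Dai and Fletcher [4], it shows that CSD converges doubly exponentially from almost every point when there are fewer than $2m$ distinct eigenvalues. That theorem is asymptotic, with constants that depend on the matrix and the starting point. It gives no iteration bound in terms of $\kappa$, and it does not apply to matrices with $2m$ or more distinct eigenvalues.

We use Gu's observation that a cycle expands volume by the factor $2m-1$ in logarithmic coordinates. For large $n$, this expansion is outweighed by the number of inverse branches, which is typically $n-1$. Our starting point is that at most $r$ branches have $\lambda_k>a_{r+1}$. Hence a typical orbit must often take long steps. The main difficulty is to count these orbits without paying for the other $n-r$ coordinates.

Our results assume exact arithmetic and no line search. They do not cover the lagged quotient of [5,9], for which we have no such volume identity. The lagged method with $m=1$ is in fact known to have attracting cycles [11]. Our result for box constraints is local and concerns a fixed error reduction.

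In Sect. 2 we describe the random starting point. Section 3 gives the volume estimates, and Sect. 4 bounds the number of long steps taken before a tolerance is met. The iteration bound is proved in Sect. 5 and the R-linear rate in Sect. 6. Section 7 gives lower bounds, and Sect. 8 returns to (1.1).

**Notation** The minimizer is $\mathbf x^*$, the error is $\mathbf e_k=\mathbf x_k-\mathbf x^*$, and $\mathbf g_k=\mathbf g(\mathbf x_k)$. The norm is Euclidean. In Sects. 2–7, components refer to an orthonormal eigenbasis of $\mathbf A$. Unless stated otherwise, $C$ and $c$ are generic positive absolute constants. Throughout, $m\ge2$.

## 2 Cyclic steepest descent and the starting point

Cycle $j\ge0$ of CSD consists of the iterations

$$\mathbf e_{k+1}=(\mathbf I-\mathbf A/\mu_j)\mathbf e_k,\quad jm<k\le(j+1)m,\qquad \mu_j=\frac{\mathbf g_{jm+1}^{\mathsf T}\mathbf A\mathbf g_{jm+1}}{\mathbf g_{jm+1}^{\mathsf T}\mathbf g_{jm+1}}.\tag{2.1}$$

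If $\mathbf x^*$ is reached, then all later iterates equal $\mathbf x^*$. We use the following assumption.

(G) $e_{1i}=\sigma_i(c_i+\xi_i)$, where the $\xi_i$ are independent standard normal variables, $\sigma_i>0$, and $|c_i|\le\rho$ for some $\rho\ge1$.

None of our bounds depends on the $\sigma_i$. Assumption (G) holds if an arbitrary guess $\bar{\mathbf x}$ is replaced by $\mathbf x_1=\bar{\mathbf x}+\sigma\boldsymbol\xi$, with $\rho=\max\{1,\|\bar{\mathbf x}-\mathbf x^*\|/\sigma\}$. It also holds, with $\rho=1$, if $f(\mathbf x)=\|\mathbf M\mathbf x-\mathbf b\|^2$, where $\mathbf M$ has full column rank, $\mathbf b$ is standard normal, and $\mathbf x_1=\mathbf 0$.

The *state* at the start of cycle $j$ is the vector $\mathbf z^j$ with $z^j_i=\log|e_{jm+1,i}/\sigma_i|$. Define

$$p_i(\mathbf z)=\frac{a_i^2\sigma_i^2e^{2z_i}}{\sum_qa_q^2\sigma_q^2e^{2z_q}},\qquad \mu(\mathbf z)=\sum_ip_i(\mathbf z)a_i,\qquad T_i(\mathbf z)=z_i+m\log\Big|1-\frac{a_i}{\mu(\mathbf z)}\Big|.\tag{2.2}$$

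Then $\mu_j=\mu(\mathbf z^j)$, and $\mathbf z^{j+1}=T(\mathbf z^j)$ provided that $\mu_j$ is not an eigenvalue.

**Proposition 2.1** *Under (G), let $h_i$ be the density of $z_i^0$ and put $V=3\rho$. Then $h_i\le V$, and for each $\zeta>0$,*

$$\int_{\mathbb R}\ \sup_{|t|\le\zeta}h_i(y+t)\,dy\le1+2\zeta V.\tag{2.3}$$

*Proof* If $\varphi$ is the standard normal density, then $h_i(y)=e^y[\varphi(e^y-c_i)+\varphi(e^y+c_i)]$. Differentiating and changing the variable to $e^y$ gives

$$\int|h_i'|\le1+\mathbb E\big(|c_i+\xi_i|\,|\xi_i|\big)\le2+|c_i|\le V.$$

Since $h_i$ vanishes at infinity, $h_i\le V$. The supremum in (2.3) is at most $h_i(y)+\int_{y-\zeta}^{y+\zeta}|h_i'|$. Integration over $y$ completes the proof. □

## 3 Volume properties

A *gap* is an open interval between two consecutive distinct eigenvalues. The following lemma is due to Gu [8, Lemma 5.1], who states it for ratios of components. We include a proof in our coordinates.

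**Lemma 3.1** *On the set where $\mu(\mathbf z)$ lies in a given gap, $T$ is smooth and injective, and $\det\nabla T=1-2m$.*

*Proof* We have $\partial\mu/\partial z_i=2p_i(a_i-\mu)$, and $\nabla T$ is a rank one modification of the identity. Hence,

$$\det\nabla T=1+m\sum_i2p_i(a_i-\mu)\frac{a_i}{\mu(\mu-a_i)}=1-2m.$$

If $T(\mathbf z)=\mathbf w$, then the relation $\sum_ip_i(a_i-\mu)=0$ becomes

$$\sum_ia_i^2\sigma_i^2e^{2w_i}(a_i-\mu)^{1-2m}=0.$$

The left side is strictly increasing in $\mu$ on each gap. Thus $\mathbf w$ and the gap determine $\mu$, and then (2.2) determines $\mathbf z$. □

Let $\mathcal E$ be a Borel set of initial states for which $\mu_0,\dots,\mu_{K-1}$ lie in a prescribed sequence of gaps. By Lemma 3.1 and a change of variables, every Borel function $\psi\ge0$ satisfies

$$\int_{\mathcal E}\psi(T^K\mathbf z)\,d\mathbf z\le(2m-1)^{-K}\int_{\mathbb R^n}\psi(\mathbf w)\,d\mathbf w.\tag{3.1}$$

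We say that $\mathbf z$ is *$\theta$-resonant* if for some $i$,

$$|\mu(\mathbf z)-a_i|<\theta\sum_qp_q(\mathbf z)|a_q-a_i|.\tag{3.2}$$

The next result is a version of the thin band estimate in [8, Lemma 6.1] that is uniform in the matrix.

**Lemma 3.2** *Assume (G), and let $B\ge1$ and $0<\theta\le1/(2n)$. The probability that for some $j<K$ the state $\mathbf z^j$ is finite, lies in $[-B,B]^n$, and is $\theta$-resonant is at most $2Kn^{K+3}(2BV)^n\theta$.*

*Proof* Fix $i$ and put $v_q=a_q^2\sigma_q^2(a_q-a_i)e^{2z_q}$. Condition (3.2) says that $|\sum_q v_q|<\theta\sum_q|v_q|$. Let $q$ maximize $|v_q|$, and let $S$ be the sum of the other terms. Then

$$(1-n\theta)|v_q|<|S|<(1+n\theta)|v_q|.$$

When the other coordinates are fixed, this confines $z_q$ to an interval of length $\frac12\log\frac{1+n\theta}{1-n\theta}\le2n\theta$. Summing over $i$ and $q$, we see that the resonant part of the cube has volume at most $2n^3\theta(2B)^{n-1}$.

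The density of $\mathbf z^0$ is at most $V^n$, and there are at most $n^j$ sequences of $j$ gaps. Apply (3.1) to each sequence and sum over $j<K$. □

## 4 Cycles with a long step

Fix a tolerance $\omega\in(0,a_1]$ and an integer $K\ge1$, and put $\bar a=\max\{a_n,\omega\}$. Let $\mathcal F$ be the event that the tolerance is not met in $K$ cycles:

$$\|\mathbf g_k\|>\omega\|\mathbf e_1\|\quad\text{for }1\le k\le mK+1.\tag{4.1}$$

The first lemma is deterministic. It adapts the induction over eigenvalues of [6,14]. Grouping the eigenvalues into bands removes the dependence on $n$.

**Lemma 4.1** *If (4.1) holds, then $\mu_j\ge3\bar a/16$ for each $j<K$. Moreover, for each $\tau>0$,*

$$\#\{j<K:\mu_j\le\tau\}\le C\,\frac{\tau}{\bar a}\Big(1+\frac{\log(\bar a/\omega)}{m}\Big).\tag{4.2}$$

*Proof* By homogeneity, we may take $\|\mathbf e_1\|=1$. Put $t_0=\max\{a_n,\omega/4\}$ and $t_\nu=(5/4)^\nu t_0$, so that $\bar a/4\le t_0\le\bar a$. Let $G_\nu(j)$ be the norm of the part of $\mathbf g_{jm+1}$ associated with eigenvalues less than $t_\nu$. Let $W_\nu(j)$ be the corresponding norm for the band $[t_\nu,t_{\nu+1})$.

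If $G_\nu(j)\le\frac12\|\mathbf g_{jm+1}\|$, then at least three quarters of the weight in the average $\mu_j$ lies on eigenvalues $a_i\ge t_\nu$. Since $|1-y|\le e^{-y/5}$ for $y\in[0,5/3]$, we obtain

$$G_\nu(j)\le\tfrac12\|\mathbf g_{jm+1}\|\ \Longrightarrow\ \mu_j\ge\tfrac34t_\nu\ \text{ and }\ \Big|1-\frac{a_i}{\mu_j}\Big|\le e^{-a_i/(5\mu_j)}\ \text{ whenever }a_i<t_{\nu+1}.\tag{4.3}$$

Say that cycle $j<K$ has *level at least $\nu$* if $G_0(j)\le\omega/4$ and $W_q(j)\le2^{-q}\omega/4$ for all $q<\nu$. In this case $G_\nu(j)<\omega/2$. By (4.1) and (4.3), no component with $a_i<t_{\nu+1}$ grows in that cycle. Cycle 0 has level at least 0, so the level is defined for all $j<K$ and is nondecreasing. It is finite by (4.1). Taking $\nu=0$ in (4.3) gives $\mu_j\ge3t_0/4\ge3\bar a/16$.

Next, we show by induction on $\nu$ that

$$G_\nu(j)\le H_\nu:=2^{2m\nu^2}t_0\quad\text{for all }j<K.\tag{4.4}$$

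This holds for $\nu=0$. Assume that it holds for $\nu$. Initially, $G_{\nu+1}(0)\le t_{\nu+1}\le H_{\nu+1}$. If $G_{\nu+1}(j)\ge2H_\nu$, then (4.3) applies and $G_{\nu+1}$ does not increase in cycle $j$. Otherwise, each iteration multiplies it by at most $\max\{1,t_{\nu+1}/\mu_j\}\le2^{\nu+1}$, and so

$$G_{\nu+1}(j+1)\le2^{1+m(\nu+1)}H_\nu\le H_{\nu+1}.$$

This proves (4.4).

Now consider the cycles whose level is exactly $\nu$. They are consecutive, and none of them increases $W_\nu$. Each one with $\mu_j\le\tau$ multiplies $W_\nu$ by at most $\exp(-mt_\nu/(5\tau))$. At the start of each, $2^{-\nu}\omega/4<W_\nu(j)\le H_{\nu+1}$. The number of these cycles with $\mu_j\le\tau$ is therefore at most

$$1+\frac{5\tau}{mt_\nu}\log\frac{2^{\nu+2}H_{\nu+1}}{\omega}.$$

By (4.3), the number is zero unless $1\le4\tau/(3t_\nu)$. Hence it is at most

$$C\,\frac{\tau}{\bar a}\Big(\frac45\Big)^\nu\Big((\nu+1)^2+\frac{\log(\bar a/\omega)}m\Big).$$

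Summing over $\nu$ gives (4.2). □

We next show that on $\mathcal F$, the states usually stay in a cube of moderate size. Given $\delta\in(0,1/2]$, define

$$P=C_0\,nmK\rho\,\log(6a_1/\omega)/\delta,\qquad B=P^4,\tag{4.5}$$

where $C_0$ is a sufficiently large absolute constant. An orbit is *regular* if

$$|z^0_i|\le P\quad\text{and}\quad\big|\log|1-a_i/\mu_j|\big|\le2P^2\quad\text{for all }i\text{ and all }j<K.\tag{4.6}$$

By (2.2), a regular orbit has $\mathbf z^j\in[-B,B]^n$ for all $j\le K$.

**Lemma 4.2** *Under (G), the probability that $\mathcal F$ occurs and the orbit is not regular is at most $\delta/2$.*

*Proof* We have $\mathbb P(|c_i+\xi_i|<e^{-P})\le e^{-P}$ and $\mathbb E|c_i+\xi_i|\le2\rho$. Thus the first condition in (4.6) fails with probability at most $3n\rho e^{-P}$. For $\theta=e^{-P^2}$, the event in Lemma 3.2 has probability at most $\exp(CP\log P-P^2)$. If $C_0$ is large enough, then each bound is at most $1/P\le\delta/4$.

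Suppose that $\mathcal F$ occurs and neither exceptional event occurs. Put $Y=6a_1/\omega$. Lemma 4.1 gives $\mu_j\ge a_1/Y$, and hence $|1-a_i/\mu_j|\le Y$. It follows that $\|\mathbf g_{jm+1}\|\le Y^{mK}a_1\|\mathbf e_1\|$. By (4.1),

$$\|\mathbf g_{jm+2}\|/\|\mathbf g_{jm+1}\|\ge Y^{-mK-1}.$$

Assume inductively that (4.6) holds for the cycles before cycle $j$. Then $\mathbf z^j\in[-B,B]^n$, so $\mathbf z^j$ is not $\theta$-resonant. Therefore,

$$|\mu_j-a_i|\ge\frac\theta{a_1}\sum_qp_q(a_q-a_i)^2\ge\frac\theta{a_1}\sum_qp_q(a_q-\mu_j)^2=\frac{\theta\mu_j^2}{a_1}\,\frac{\|\mathbf g_{jm+2}\|^2}{\|\mathbf g_{jm+1}\|^2}.$$

We conclude that $\theta Y^{-2mK-3}\le|1-a_i/\mu_j|\le Y$. This gives (4.6) for cycle $j$. □

## 5 Deflation of the largest eigenvalues

**Theorem 5.1** *Assume (G). Let $1\le r\le\min\{2m-2,n-1\}$, $0<\omega\le a_1$, and $0<\delta\le1/2$. Define*

$$\gamma=1-\frac r{2m-1},\quad\bar a=\max\{a_n,\omega\},\quad\chi=\max\Big\{1,\frac{a_{r+1}}{\bar a}\Big\},\quad\Lambda=\log\frac{nm\rho\chi\log(6a_1/\omega)}\delta.$$

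*With probability at least $1-\delta$, the CSD iterates satisfy $\|\mathbf g_k\|\le\omega\|\mathbf e_1\|$ for some*

$$k\le\frac{C\Lambda}\gamma\Big(\chi\big(m+\log(\bar a/\omega)\big)+m(r+\Lambda)\Big).\tag{5.1}$$

*If $r=n-1$, then the right side of (5.1) can be replaced by $Cmn\Lambda/\gamma$.*

*Proof* Let $K$ be an integer to be chosen below, and define $P$ and $B$ by (4.5). Let $\mathcal R$ be the set of initial states for which $\mathcal F$ occurs and the orbit is regular. By Lemma 4.2, it suffices to show that $\mathbb P(\mathcal R)\le\delta/2$.

Put $\tau=2a_{r+1}$. Call cycle $j$ *long* if $\mu_j\le\tau$, and *short* otherwise. By Lemma 4.1, an orbit starting in $\mathcal R$ has at most

$$D=C\chi\big(1+m^{-1}\log(\bar a/\omega)\big)$$

long cycles among its first $K$.

*Step 1: Labels.* Put $\eta=P^{-2}$ and $Q=\lceil\log_2(K/\eta)\rceil$. We attach to each point of $\mathcal R$ a label with four parts:

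(a) the set of long cycles;

(b) the gap containing $\mu_j$, for each short cycle;

(c) the gap containing $\mu_j$ and the integers $\lfloor\eta^{-1}\log|1-a_i/\mu_j|\rfloor$, $i>r$, for each long cycle;

(d) the integers $\lfloor M_q/\eta\rfloor$, $1\le q\le Q$, where $M_q=\sum_{j\text{ short}}(\tau/\mu_j)^q\in[0,K]$.

There are at most $(K+1)^D$ choices in (a). In (b), the upper endpoint of the gap is one of $a_1,\dots,a_r$, so there are at most $r^K$ choices.

In (c), each integer is a monotone function of $\mu_j$ on either side of $a_i$. By (4.6), it takes at most $4P^4+2$ values on each side. As $\mu_j$ increases through the values allowed by (4.6), the entire list for that cycle therefore changes at most $n(8P^4+5)$ times. This leaves at most $P^6$ choices for each long cycle.

Finally, there are at most $(K/\eta+1)^Q$ choices in (d). Since $Q\le C\log P$, the number of labels is at most

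$$r^K\exp\big(C(D+\log P)\log P\big).\tag{5.2}$$

*Step 2: The label nearly determines the shift in the last $n-r$ coordinates.* For $i>r$ we have $a_i/\tau\le1/2$. Expanding the logarithms for the short cycles gives

$$z_i^K-z_i^0=m\sum_{j\text{ long}}\log\Big|1-\frac{a_i}{\mu_j}\Big|-m\sum_{q=1}^\infty\Big(\frac{a_i}\tau\Big)^q\frac{M_q}q.$$

For two points with the same label, the first sums differ by at most $K\eta$. The second sums differ by at most $\eta+K2^{-Q}\le2\eta$. Hence, if $\mathcal E$ is the set of points with a given label, there are numbers $s_i$ such that

$$|z_i^K-z_i^0-s_i|\le\zeta:=3mK\eta\quad\text{for all }i>r\text{ and }\mathbf z^0\in\mathcal E.\tag{5.3}$$

By (4.5), $nV\zeta\le1$.

*Step 3: The probability of a label.* Define

$$\psi(\mathbf w)=\prod_{i\le r}V\,\mathbf 1_{[-B,B]}(w_i)\ \prod_{i>r}\ \sup_{|t|\le\zeta}h_i(w_i-s_i+t).$$

By Proposition 2.1, regularity, and (5.3), the density $\prod_ih_i(z_i)$ is at most $\psi(T^K\mathbf z)$ on $\mathcal E$. The label prescribes all $K$ gaps, so (3.1) and (2.3) yield

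$$\mathbb P(\mathcal E)\le(2m-1)^{-K}(2BV)^r(1+2\zeta V)^{n-r}\le e^2(2m-1)^{-K}(2BV)^r.\tag{5.4}$$

*Step 4: The choice of $K$.* We multiply (5.2) and (5.4) and use $r/(2m-1)\le e^{-\gamma}$ to obtain

$$\mathbb P(\mathcal R)\le\exp\big(-\gamma K+C(D+r+\log P)\log P\big).\tag{5.5}$$

Take $K=\lceil C_1\Lambda(D+r+\Lambda)/\gamma\rceil$ with $C_1\ge3$. Each of $D$, $r$, $\Lambda$, and $1/\gamma$ is at most $Ce^\Lambda$. Thus $\log P\le C\Lambda\log C_1$, where $C$ does not depend on $C_1$. The exponent in (5.5) is at most

$$-\big(C_1-C\log^2C_1\big)\Lambda(D+r+\Lambda).$$

For a sufficiently large absolute constant $C_1$, we obtain $\mathbb P(\mathcal R)\le e^{-\Lambda}\le\delta/2$. Since $K$ cycles produce $mK+1$ iterates, (5.1) follows.

If $r=n-1$, we label a point by its sequence of gaps alone. There are at most $r^K$ labels. Applying (3.1) with $\psi=V^n\mathbf 1_{[-B,B]^n}$ gives $\mathbb P(\mathcal R)\le e^{-\gamma K}(2BV)^n$. As above, this is at most $\delta/2$ for $K=\lceil C_1n\Lambda/\gamma\rceil$. □

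**Corollary 5.2** *Assume (G), let $r$, $\gamma$, and $\delta$ be as in Theorem 5.1, and let $0<\epsilon<1$. Put $\Lambda=\log\big(nm\rho\kappa_r\log(6\kappa/\epsilon)/\delta\big)$. With probability at least $1-\delta$, we have $\|\mathbf e_k\|\le\epsilon\|\mathbf e_1\|$ for some*

$$k\le N(\epsilon):=\frac{C\Lambda}\gamma\Big(\kappa_r\big(m+\log(1/\epsilon)\big)+m(r+\Lambda)\Big).\tag{5.6}$$

*If $m=n$, then $N(\epsilon)$ can be replaced by $Cn^2\log\big(n\rho\log(6\kappa/\epsilon)/\delta\big)$.*

*Proof* Take $\omega=\epsilon a_n$ and use $\|\mathbf e_k\|\le\|\mathbf g_k\|/a_n$. If $m=n$, take $r=n-1$, so that $\chi=1$ and $\gamma\ge1/2$. □

*Remark* For $\omega=\epsilon a_1$, Theorem 5.1 gives bounds that do not involve $\kappa$. Take $r=\min\{m,n-1\}$, so that $\gamma\ge1/3$.

- If $a_i\le a_1\beta^{i-1}$ for a fixed $\beta<1$, then $m=\max\{2,\lceil\log\epsilon/\log\beta\rceil\}$ gives $\chi=1$. The iteration count is then polynomial in $\log(n\rho/(\epsilon\delta))$.
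- If $a_i\le a_1i^{-p}$ with $p>0$, then $m=\lceil\epsilon^{-1/(p+1)}\rceil$ gives $\chi\le m$. The count is then at most $\epsilon^{-2/(p+1)}$ times such a polynomial.

## 6 Linear convergence

Theorem 5.1 concerns the first iterate that meets a tolerance. We now bound the convergence factor of the entire sequence.

**Theorem 6.1** *Let $r$ and $\gamma$ be as in Theorem 5.1. For Lebesgue almost every starting point, the CSD iterates satisfy*

$$\limsup_{k\to\infty}\|\mathbf e_k\|^{1/k}\le\exp\Big(-\frac{c\,\gamma}{\kappa_r\log(n/\gamma)}\Big).$$

*Proof* It suffices to prove the assertion almost surely when $\mathbf e_1$ is standard normal. Orbits that reach $\mathbf x^*$ can be ignored.

Define $G_\nu(j)$ as in Lemma 4.1, but with $t_0=a_n$, and put $S_j=m\sum_{q<j}a_n/(5\mu_q)$. We claim that $e^{S_j}G_\nu(j)$ is bounded in $j$ for each $\nu$. For $\nu=0$ it vanishes. Suppose that it is at most $H$ for some $\nu$. If $G_{\nu+1}(j)\ge2G_\nu(j)$, then (4.3) shows that $e^{S_j}G_{\nu+1}(j)$ does not increase in cycle $j$. Otherwise, its value after the cycle is at most $2H(e\kappa)^m$. This proves the claim. Taking $t_\nu>a_1$, we obtain

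$$\sup_j\,e^{S_j}\|\mathbf g_{jm+1}\|<\infty.\tag{6.1}$$

Put $\phi=c_0\gamma/\log(n/\gamma)$, where the absolute constant $c_0$ is small enough that $\phi\le1$ and $\phi\log(en/\phi)\le\gamma/2$. For each $K\ge2$, apply Lemma 4.2 with $\omega=a_1e^{-K^2}$ and $\delta=K^{-2}$. Then $B$ grows polynomially in $K$.

The number of sequences of $K$ gaps with at most $\phi K$ entries below $a_{r+1}$ is at most

$$r^K(en/\phi)^{\phi K}\le r^Ke^{\gamma K/2}.$$

By (3.1), the regular orbits with such a sequence have total probability at most $e^{-\gamma K/2}(2BV)^n$. This bound and $\delta$ are both summable in $K$. By the Borel–Cantelli lemma, almost surely one of the following holds for each sufficiently large $K$.

A. $\|\mathbf g_k\|\le a_1e^{-K^2}\|\mathbf e_1\|$ for some $k\le mK+1$. In this case $\|\mathbf g_{mK+1}\|\le\kappa^{mK}a_1e^{-K^2}\|\mathbf e_1\|$.

B. More than $\phi K$ of $\mu_0,\dots,\mu_{K-1}$ are below $a_{r+1}$. In this case $S_K\ge m\phi K/(5\kappa_r)$.

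Together with (6.1), these give $\limsup_K\|\mathbf g_{mK+1}\|^{1/(mK)}\le e^{-\phi/(5\kappa_r)}$. Within a cycle the gradient grows by at most the factor $\kappa^m$, and the theorem follows. □

## 7 Lower bounds

For $\beta>0$, consider

$$\mathbf A=\mathrm{diag}(\beta+n-1,\dots,\beta+1,\beta),\qquad\mathbf g_1\text{ standard normal}.\tag{7.1}$$

Assumption (G) holds with $\rho=1$. Moreover, $\kappa_{n-1}=1$, while $\kappa\to\infty$ as $\beta\to0$. In this section, constants may depend on $m$ and $n$.

**Theorem 7.1** *For (7.1), put $K=\lfloor c\log\log\kappa\rfloor$ if $n=2$, and $K=\lfloor c\sqrt{\log\kappa}\rfloor$ if $n\ge2m$. There exists $c>0$ such that for all sufficiently small $\beta$, with probability at least $1/2$,*

$$\|\mathbf e_k\|>\tfrac12\|\mathbf e_1\|\quad\text{for all }k\le mK+1.$$

The case $n=2$ shows that the dependence on $\log\log\kappa$ in (1.5) cannot be removed. The case $n=2m$ shows that (1.5) is false for $r=2m-1$.

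*Proof* A cycle transforms the weights in (2.2) according to

$$p_i^+=p_i(a_i-\mu)^{2m}/Z,\qquad Z=\sum_qp_q(a_q-\mu)^{2m}.\tag{7.2}$$

Neither this recurrence nor the initial weights depend on $\beta$. We first show that for each $K\ge1$, with probability at least $3/4$, all weights in the first $K$ cycles are at least $\pi_K$, where

$$\pi_K=\exp(-C(2m-1)^K)\ \text{ if }n=2,\qquad\pi_K=\exp(-CK^2)\ \text{ if }n\ge2m.\tag{7.3}$$

If $n=2$, then (7.2) multiplies $\log(p_1/p_2)$ by $1-2m$, a known recurrence [8,13]. This gives the first case.

Suppose that $n\ge2m$. We may take $\beta=1$. Let $a_i$ be an eigenvalue nearest to $\mu$, and put $v=\sum_qp_q|a_q-a_i|\le n$. Since $|\mu-a_i|\le v$,

$$Z\le n^{2m-1}\sum_qp_q|a_q-\mu|\le2n^{2m-1}v.$$

Every other eigenvalue is at distance at least $1/2$ from $\mu$. If the state is not $\theta$-resonant, then $|\mu-a_i|\ge\theta v$, and (7.2) gives

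$$\prod_qp_q^+\ge c\,\theta^{2m}v^{2m-n}\prod_qp_q\ge c\,\theta^{2m}\prod_qp_q.\tag{7.4}$$

Choose a fixed cube that contains $\mathbf z^0$ with probability at least $7/8$, and suppose that $\mathbf z^0$ lies in it. Take $\theta=e^{-MK}$ with $M\ge1$. By (7.4), in the first $K$ cycles all weights are at least $\exp(-CMK^2)$, up to and including the first resonant state. Before that state, every $|\mu-a_i|$ is at least $\theta\exp(-CMK^2)$.

Hence a first resonant state with index less than $K$ lies in $[-B,B]^n$, where $B=CMK^3$. By Lemma 3.2, for a sufficiently large constant $M$ this has probability at most $1/8$, uniformly in $K$. This proves (7.3).

Now let $\beta$ be small and choose $K$ as in the statement. If $c$ is small enough, then $\pi_K\ge\sqrt\beta$. On the event just described, $\mu_j\ge p_1a_1\ge\sqrt\beta$ for $j<K$. Therefore,

$$|e_{kn}|\ge(1-\sqrt\beta)^{mK}|e_{1n}|\quad\text{for }k\le mK+1,$$

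and the factor on the right tends to 1 as $\beta\to0$. Finally, $|e_{1n}|=|g_{1n}|/\beta$, while $|e_{1i}|\le|g_{1i}|$ for $i<n$. Thus $|e_{1n}|/\|\mathbf e_1\|\to1$ almost surely, which completes the proof. □

## 8 Box constraints

We return to (1.1). Let $f$ be twice continuously differentiable near a local minimizer $\mathbf x^*$. An index is *free* if $l_i<x_i^*<u_i$, and *active* otherwise. As in [9], we assume that $g_i(\mathbf x^*)\ne0$ for each active index, and that the submatrix $\mathbf A$ of $\nabla^2f(\mathbf x^*)$ associated with the free indices is positive definite. The symbols $n\ge2$, $\kappa$, and $\kappa_r$ now refer to $\mathbf A$.

Let $\mathbf e_1\in\mathbb R^n$ satisfy (G), and let $\mathbf e_k$ be generated by (2.1). Write $\hat{\mathbf e}$ for the extension of $\mathbf e$ by zeros in the active components. We consider starting points

$$\mathbf x_1(t)=\mathbf x^*+t\hat{\mathbf e}_1+\mathbf w(t),\qquad t>0.\tag{8.1}$$

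Here $\mathbf w(t)=o(t)$ is deterministic, vanishes in the free components, and places the active components strictly between their bounds. Active errors of this size arise after one affine-scaling step, since they decay quadratically [9, Proposition 5.1].

**Theorem 8.1** *Under these assumptions, let $0<\lambda_0\le a_n$, and let $\epsilon$, $\delta$, and $N$ be as in Corollary 5.2. Let $\mathcal S_t$ be the event that $\mathbf x_1(t)$ is strictly feasible and the iterates (1.3)–(1.4) satisfy*

$$\|\mathbf x_k(t)-\mathbf x^*\|\le\epsilon\|\mathbf x_1(t)-\mathbf x^*\|\quad\text{for some }k\le N(\epsilon/2).$$

*Then $\liminf_{t\to0}\mathbb P(\mathcal S_t)\ge1-\delta$.*

*Proof* We compare with the unconstrained iteration, following the strategy of [9]. Fix $\mathbf e_1\ne\mathbf0$. For small $t$, the point $\mathbf x_1(t)$ is strictly feasible, and (1.2) preserves strict feasibility. We claim that if $\mathbf e_1,\dots,\mathbf e_{k-1}$ are nonzero, then

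$$\mathbf x_k(t)=\mathbf x^*+t\hat{\mathbf e}_k+o(t).\tag{8.2}$$

This holds for $k=1$. Suppose that it holds for $k$ and that $\mathbf e_k\ne\mathbf0$.

For an active index and small $t$, nondegeneracy implies that $X_i=|x_{ki}-x_i^*|$. Hence $|d_i|<X_i=o(t)$. For a free index, $X_i$ is bounded away from zero and $g_i=t(\mathbf A\mathbf e_k)_i+o(t)$. Thus, whenever $\lambda(t)\to\lambda>0$,

$$\mathbf d(\mathbf x_k(t),\lambda(t))=-(t/\lambda)\,\widehat{\mathbf A\mathbf e_k}+o(t).\tag{8.3}$$

If $k=jm+1$, we apply (8.3) to the trial step in (1.4). Since $\mathbf y=\nabla^2f(\mathbf x^*)\mathbf s+o(t)$, the quotient tends to $\mu_j\ge\lambda_0$. Consequently, $\lambda_k\to\mu_j$ throughout cycle $j$. Now (8.3) gives (8.2) for $k+1$.

By Corollary 5.2, with probability at least $1-\delta$ there is a first $k\le N(\epsilon/2)$ with $\|\mathbf e_k\|\le(\epsilon/2)\|\mathbf e_1\|$. For each such $\mathbf e_1$, (8.2) shows that $\mathcal S_t$ occurs for all sufficiently small $t$. Fatou's lemma completes the proof. □

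The theorem does not estimate how small $t$ must be. This may depend on $f$, $\kappa$, and $\epsilon$.

## 9 Conclusions

For a strongly convex quadratic and a Gaussian initial error, using each steepest descent stepsize $m$ times nearly removes the effect of the $2m-2$ largest eigenvalues. By Corollary 5.2, they enter the iteration bound only through $\log\log\kappa$, in every dimension. By Theorem 7.1, this dependence is necessary, and $2m-2$ cannot be increased. Theorem 6.1 gives a corresponding R-linear rate for almost every starting point, and Theorem 8.1 transfers the iteration bound to the local phase of an affine-scaling method. The effects of rounding errors, of a line search, and of the lagged quotient in [9] are not addressed by these results.
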